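# Low-Rank Approximation in ℓp for p > 2: Fractional Rank, Rounding, and a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank factorization is a basic way to learn a compact representation of a data matrix. Once the squared error is replaced by an entrywise $\ell_p$ error, however, known polynomial-time algorithms either lose a factor polynomial in the rank $k$ or return more than $k$ features. We show that neither concession is needed when $p>2$. A randomized polynomial-time algorithm returns a matrix of rank at most $k$ whose error is within a factor $p/e+O(p^{5/6})$ of the optimum, whatever the rank and the dimensions, and improving the leading term $p/e$ is NP-hard. For the maximum entrywise error of an $n\times d$ matrix, the factor is $(1+o(1))\ln(nd)$.

## 1 Introduction

Many learning methods describe the rows and columns of a data matrix by $k$ features each, and predict entries by inner products. The best features depend on how errors are weighed. The squared loss leads to principal component analysis, which the singular value decomposition (SVD) solves exactly, but which may fit some entries very poorly. When large individual errors are costly, one minimizes the entrywise $\ell_p$ norm of the residual for some $p>2$, up to the uniform error at $p=\infty$.

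The complexity of this problem has remained unclear. Chierichetti et al. (2017) gave algorithms whose ratio grows polynomially with $k$, and asked whether methods that do not select input columns can do better. Later improvements for $p>2$ enlarge the rank of the output or take time exponential in $k$.

We keep the rank constraint, treat $k$ as part of the input, and determine the best polynomial-time ratio up to a factor that tends to one as $p$ grows. The paper makes four *contributions*.

1. We introduce fractional factorizations, a relaxation of the rank constraint in which each feature is kept with a weight in $[0,1]$, and we compute one in polynomial time.
2. We round it to rank $k$ and obtain the ratio $p/e+O(p^{5/6})$. To our knowledge, this is the first polynomial-time guarantee for $p>2$ that respects the rank and does not deteriorate with $k$.
3. We prove that every ratio below $\gamma_p^2=p/e+O(1)$ is NP-hard, where $\gamma_p$ is the $L^p$ norm of a standard Gaussian.
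4. For $p=\infty$, we obtain a logarithmic ratio and rule out a constant one.

**Related work.** Provable algorithms for entrywise losses began with Song et al. (2017) for $p<2$ and Chierichetti et al. (2017) for all $p$. For $p>2$, Dan et al. (2019) showed that the best $k$ columns give the ratio $(k+1)^{1-1/p}$, and that this order is tight. Woodruff and Yasuda (2023) obtained better ratios at larger rank, building in part on the additive guarantees of Bhaskara et al. (2021). Table 1 compares these results. For fixed $k$, approximation schemes were developed by Ban et al. (2019) for $p<2$, and by Anderson et al. (2026) for exponents above two. Ban et al. also excluded constant ratios for $1<p<2$ and growing $k$, under the small set expansion hypothesis.

The closest precedent concerns subspace approximation, where the error within each row is Euclidean. There, semidefinite programming gives the ratio $O(\sqrt p)$ (Deshpande et al., 2011), and $O(\sqrt{\ln n})$ for $p=\infty$ (Varadarajan et al., 2007). Guruswami et al. (2016) proved matching hardness for finite $p$. Those algorithms relax an orthogonal projection, which is possible because of the Euclidean geometry on one side of the matrix. The entrywise problem has no such side.

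Several of our tools have antecedents. Our soft rank is the minimax concave penalty of Zhang (2010) applied to singular values, and Larsson and Olsson (2016) showed that it becomes convex once a Frobenius term is added. Clipped singular values serve as inclusion probabilities in unbiased low-rank compression (Wang et al., 2018; Benzing et al., 2019). Our rescaling is a two-sided relative of the weights of Lewis (1978). Compressing a factorization by random projection is standard in work on approximate rank (Lee and Shraibman, 2009; Alon et al., 2013).

| Reference | Ratio | Output rank | Time |
|---|---|---|---|
| Chierichetti et al. (2017) | $\mathrm{poly}(k\ln(nd))$ | $k$ | polynomial |
| Dan et al. (2019) | $(k+1)^{1-1/p}$ | $k$ | $d^k\,\mathrm{poly}(nd)$ |
| Woodruff and Yasuda (2023) | $O(k^{1/2-1/p})$ | $O(k\ln d)$ | polynomial |
| Woodruff and Yasuda (2023) | any constant $>1$ | $\tilde O(k^{p/2-2/p+1}\ln d)$ | polynomial |
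| Theorem 1 | $p/e+O(p^{5/6})$ | $k$ | polynomial |

*Table 1: Guarantees for $2<p<\infty$.*

## 2 Setup

For a matrix $E$, write $\|E\|_p=(\sum_{ij}|E_{ij}|^p)^{1/p}$ and $\|E\|_\infty=\max_{ij}|E_{ij}|$. Given $A\in\mathbb R^{n\times d}$ and an integer $k\ge1$, the target is

$$
\mathrm{opt}_p(A,k)=\min_{\operatorname{rank}L\le k}\|A-L\|_p .
$$

We abbreviate it to $\mathrm{opt}$ and denote a minimizer by $L_*$. Padding $A$ with zeros does not change $\mathrm{opt}$, so we work with $n\times n$ matrices. Unless stated otherwise, $2<p<\infty$, and we define $q$ and $\varepsilon$ by

$$
\frac1q=\frac12-\frac1p,\qquad \varepsilon=\frac1{2p}.
$$

In our statements and proofs, constants hidden by $O(\cdot)$ are absolute.

Let $D_x$ be the diagonal matrix with diagonal $x$, and let $\|U\|_{p,2}$ be the $\ell_p$ norm of the Euclidean lengths of the rows of $U$. The Hölder and Cauchy–Schwarz inequalities give

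$$
\|D_xED_y\|_F\le\|x\|_q\|y\|_q\|E\|_p,
\qquad
\|UV^\top\|_p\le\|U\|_{p,2}\|V\|_{p,2}.
\tag{1}
$$

The first inequality lets us apply spectral arguments after any rescaling of rows and columns. The second bounds the cost of discarding features.

## 3 Fractional rank

This section relaxes the rank constraint and solves the relaxed problem. Proofs are in Appendix A.

**Definition 1 (Fractional factorization).** A fractional factorization of $B$ at scale $\delta$ consists of a factorization $B=UV^\top$ and one weight $\pi_l\in[0,1]$ for each column of $U$. With

$$
\Theta=\operatorname{diag}(1-\pi_l),\qquad v=\sum_l\pi_l(1-\pi_l),
$$

it must satisfy

$$
\sum_l\pi_l\le k+\varepsilon,
\qquad
\max\left\{\|U\Theta^{1/2}\|_{p,2}^2,\ \|V\Theta^{1/2}\|_{p,2}^2\right\}\le\delta\sqrt{v+\varepsilon}.
\tag{2}
$$

A feature of weight one uses a full unit of rank and may be arbitrarily large. The other features share a size budget. This budget grows like the square root of $v$, which measures how much of the rank is still undecided.

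### 3.1 A soft count of singular values

For a square matrix with full SVD $C=\sum_{l=1}^n\sigma_la_lb_l^\top$, set

$$
\pi_l=\min(\sigma_l,1),\qquad
Y=\sum_l(1-\pi_l)a_lb_l^\top,\qquad
\Psi(C)=n-\sum_l(1-\sigma_l)_+^2 .
\tag{3}
$$

Then $\Psi(C)=\sum_l\pi_l+v$ and $0\le\Psi(C)\le\operatorname{rank}C$. Although $\Psi$ is not convex, it has a quadratic lower bound at every point.

**Lemma 2 (Soft rank).** For every $X\in\mathbb R^{n\times n}$,

$$
\Psi(X)\ge\Psi(C)+2\langle Y,X-C\rangle-\|X-C\|_F^2 .
$$

### 3.2 Search over rescalings

Given $B$ and positive vectors $x,y$, apply (3) to $C=D_xBD_y$. This provides weights $\pi_l$ and a factorization $B=UV^\top$ with columns

$$
U_l=\sqrt{\sigma_l}\,D_x^{-1}a_l,\qquad V_l=\sqrt{\sigma_l}\,D_y^{-1}b_l .
\tag{4}
$$

A suitable rescaling always meets the size condition in (2) at scale one.

**Lemma 3 (Balanced rescaling).** For every $B$, a local search using $O(qp^2n^4)$ SVDs finds positive vectors $x,y$ such that

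$$
\|U\Theta^{1/2}\|_{p,2}\le\|x\|_q,\qquad
\|V\Theta^{1/2}\|_{p,2}\le\|y\|_q,\qquad
\max\{\|x\|_q^4,\|y\|_q^4\}\le v+\varepsilon/2 .
$$

### 3.3 Search over matrices

The weights may still sum to more than $k+\varepsilon$. In that case, the same rescaling gives a direction in which $B$ can be moved toward the unknown optimum.

**Lemma 4 (Separation).** Assume $\mathrm{opt}\le1$ and $\|A-B\|_p\le1$, and take $x,y$ from Lemma 3. If $\sum_l\pi_l>k+\varepsilon$, then the matrix

$$
H=D_x\big(D_x(B-A)D_y+Y\big)D_y
$$

satisfies $\langle H,B-L_*\rangle\ge\varepsilon/4$ and $\|H\|_F\le2n$.

The proof rests on a cancellation. By (1), the nonconvexity of $\Psi$ costs at most $\|x\|_q^2\|y\|_q^2$, which is at most $v+\varepsilon/2$ after balancing. Since $\Psi$ exceeds $\sum_l\pi_l$ by exactly $v$, almost no rank is lost. Alternating the two lemmas solves the relaxation.

**Proposition 5 (Relaxed solution).** Given $\delta>0$ with $\delta\ge\mathrm{opt}$, a deterministic algorithm using $O(qp^4n^8)$ SVDs finds a matrix $B$ with $\|A-B\|_p\le\delta$, together with a fractional factorization of $B$ at scale $\delta$.

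## 4 Illustrative examples

Two cases show what a rounding procedure has to do.

**Example 1 (Many light features).** Let $B=U=V=I_n$ with $n>k$, and let $\pi_l=k/n$. This is a fractional factorization at scale $n^{2/p}/\sqrt k$, which equals $e/\sqrt k$ for $p=2\ln n$. Any choice of $k$ of these features leaves an entry of error one. A Gaussian projection of all the features to dimension $k\ge\ln n$ instead has entrywise error $O(\sqrt{\ln n/k})$. Light features should therefore be mixed.

**Example 2 (One feature too many).** Let $B=UU^\top$, where $U$ has $k+1$ columns, and let $\pi_l=k/(k+1)$. This is a fractional factorization at scale $\delta=\|U\|_{p,2}^2/k$. Deleting a unit direction $z$ from the feature space costs $\|Uz\|_p^2$. For a uniformly random $z$, the expected cost is at most $\gamma_p^2\delta$, with one factor $\gamma_p$ for the rows and one for the columns.

The general procedure combines the two operations. It deletes a random subspace of the heavy features, and then uses any spare rank to sketch the deleted part together with the light features.

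## 5 Approximation analysis

### 5.1 Guarantees at exact rank

**Proposition 6 (Rounding).** From a fractional factorization of $B$ at scale $\delta$, one can sample in polynomial time a matrix $L$ of rank at most $k$ such that, with probability at least $3/4$,

$$
\|B-L\|_p\le\left(\frac pe+O(p^{5/6})\right)\delta .
$$

When $v$ is large, the part to be sketched has factors whose sizes multiply to order $\delta\sqrt v$, for fixed $p$. We can free order $v$ dimensions for it, and sketching then divides the error by $\sqrt v$. This is why neither $v$ nor $k$ appears in the bound. Appendix B proves the proposition and the next two statements.

**Theorem 1 (Constant factor).** There is a randomized algorithm that, given $A$, $k$ and $2<p<\infty$, runs in time polynomial in the input size, $p$ and $1/(p-2)$, and returns a matrix $L$ of rank at most $k$. With probability at least $3/4$,

$$
\|A-L\|_p\le\left(\frac pe+O(p^{5/6})\right)\mathrm{opt}_p(A,k).
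$$

Keeping the best of several runs makes the failure probability exponentially small. Because the bound is uniform in $p$, it also covers the maximum norm.

**Corollary 7 (Uniform error).** For $A\in\mathbb R^{n\times d}$, a randomized polynomial-time algorithm returns $L$ of rank at most $k$ such that, with probability at least $3/4$,

$$
\|A-L\|_\infty\le(1+o(1))\ln(nd)\;\mathrm{opt}_\infty(A,k),
$$

where $o(1)$ tends to zero as $nd$ grows.

### 5.2 A matching lower bound

The matrices of Example 2 already account for the leading term. For them, no approximation is better than deleting a direction, even if it leaves the column space of $U$.

**Lemma 8 (Closed form).** For $U\in\mathbb R^{n\times(k+1)}$ and $2<p\le\infty$,

$$
\mathrm{opt}_p(UU^\top,k)=\min_{\|z\|_2=1}\|Uz\|_p^2 .
$$

Ban et al. (2019) used a related identity for $n\times n$ matrices and rank $n-1$. Our proof uses the Borsuk–Ulam theorem, as in classical lower bounds on widths (Pinkus, 1985). The lemma squares the known hardness of subspace approximation (see Appendix C).

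**Theorem 2 (Hardness).** For every fixed $2<p<\infty$, it is NP-hard to approximate $\mathrm{opt}_p(A,k)$ within any constant smaller than $\gamma_p^2=p/e+O(1)$. For $p=\infty$, it is NP-hard to approximate it within any constant.

Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best ratio achievable in randomized polynomial time is $\Theta(p)$ over the whole range $2<p<\infty$, and it is $(1+o(1))\,p/e$ as $p$ grows.

## 6 Insights for representation learning

*Finding the fewest features.* Let $A_{ij}=f_i(t_j)$ tabulate a finite class of functions on a finite domain. The least dimension of a feature map whose linear functions approximate every $f_i$ within uniform error $\alpha$ is the $\alpha$-approximate rank of $A$. Running Corollary 7 for each $k$ finds a feature map of *at most that dimension* with uniform error $O(\alpha\ln(nd))$.

*The value of a few spare features.* The factor of order $p$ comes from the last few dimensions. If the output may have rank $k+O(p)$, the same algorithm achieves the ratio $O(\sqrt p)$ (Appendix B.4). This surplus does not depend on $k$.

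## 7 Conclusion

For every fixed finite $p>2$, entrywise $\ell_p$ low-rank approximation has a constant-factor polynomial-time algorithm that uses no extra rank, and the optimal factor is asymptotic to $p/e$. The constant in our lower-order term is large, so the exact threshold for a given $p$ remains open. For $p=\infty$, we do not know whether a full logarithm is necessary. The running time is a polynomial of high degree, which we have not tried to optimize.

## References

- N. Alon, T. Lee, A. Shraibman, S. Vempala. The approximate rank of a matrix and its algorithmic applications. STOC, 2013.
- P. Anderson, A. Bakshi, S. B. Hopkins. Entrywise low-rank approximation and matrix $p\to q$ norms via global correlation rounding. arXiv:2604.22699, 2026.
- F. Ban, V. Bhattiprolu, K. Bringmann, P. Kolev, E. Lee, D. P. Woodruff. A PTAS for $\ell_p$-low rank approximation. SODA, 2019.
- F. Benzing, M. M. Gauy, A. Mujika, A. Martinsson, A. Steger. Optimal Kronecker-sum approximation of real time recurrent learning. ICML, 2019.
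- A. Bhaskara, A. K. Ruwanpathirana, M. Wijewardena. Additive error guarantees for weighted low rank approximation. ICML, 2021.
- A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 2002.
- F. Chierichetti, S. Gollapudi, R. Kumar, S. Lattanzi, R. Panigrahy, D. P. Woodruff. Algorithms for $\ell_p$ low-rank approximation. ICML, 2017.
- C. Dan, H. Wang, H. Zhang, Y. Zhou, P. Ravikumar. Optimal analysis of subset-selection based $\ell_p$ low-rank approximation. NeurIPS, 2019.
- A. Deshpande, M. Tulsiani, N. K. Vishnoi. Algorithms and hardness for subspace approximation. SODA, 2011.
- V. Guruswami, P. Raghavendra, R. Saket, Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.
- V. Larsson, C. Olsson. Convex low rank approximation. *International Journal of Computer Vision*, 2016.
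- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics*, 2000.
- T. Lee, A. Shraibman. An approximation algorithm for approximation rank. CCC, 2009.
- D. R. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- A. Pinkus. *$n$-Widths in Approximation Theory*. Springer, 1985.
- Z. Song, D. P. Woodruff, P. Zhong. Low rank approximation with entrywise $\ell_1$-norm error. STOC, 2017.
- K. Varadarajan, S. Venkatesh, Y. Ye, J. Zhang. Approximating the radii of point sets. *SIAM Journal on Computing*, 2007.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Wang, S. Sievert, S. Liu, Z. Charles, D. Papailiopoulos, S. Wright. ATOMO: Communication-efficient learning via atomic sparsification. NeurIPS, 2018.
- D. P. Woodruff, T. Yasuda. New subset selection algorithms for low rank approximation: Offline and online. STOC, 2023.
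- C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. *Annals of Statistics*, 2010.

## Appendix A. Technical details and proofs for the relaxation

### A.1 Numerical precision

We describe the algorithms with exact SVDs, Euclidean projections onto an $\ell_p$ ball, and Gaussian samples. For rational input, polynomially many bits suffice. A nonzero optimum is at least $2^{-\mathrm{poly}}$, and all rescalings stay between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. A computed SVD is exponentially close to an exact SVD of an exponentially close matrix. The function $\Psi$ is Lipschitz, and each iteration below makes inverse-polynomial progress, so these errors are absorbed. The output is stored as a product of two factors with at most $k$ columns, which makes its rank bound exact.

### A.2 Proof of Lemma 2

The singular values of $Z=C+Y$ are $\max(\sigma_l,1)\ge1$. Mirsky's inequality gives

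$$
\|X-Z\|_F^2\ge\sum_l\big(\sigma_l(Z)-\sigma_l(X)\big)^2\ge\sum_l\big(1-\sigma_l(X)\big)_+^2=n-\Psi(X).
$$

The left side equals $\|X-C\|_F^2-2\langle Y,X-C\rangle+\|Y\|_F^2$, and $\|Y\|_F^2=n-\Psi(C)$. ∎

### A.3 Proof of Lemma 3

Set $\mu=\varepsilon/(4n)$ and consider the potential

$$
\Phi(x,y)=\Psi(D_xBD_y)-R(x)-R(y),\qquad
R(x)=\tfrac12\|x\|_q^4-2\mu\sum_i\ln x_i .
$$

Using the SVD of $C=D_xBD_y$, define for each row $i$

$$
c_i=\sum_l\pi_l(1-\pi_l)a_{li}^2,\qquad
g_i=c_i+\mu-\|x\|_q^{4-q}x_i^q .
$$

Define the same quantities for columns, with $b_l$ and $y$.

The search starts at $x=y=n^{-1/q}\mathbf 1$. While some row has $|g_i|>\mu$, it multiplies $x_i$ by $1+\tau$, where $\tau$ has the sign of $g_i$ and a magnitude fixed below. Columns are treated in the same way.

**Range of the potential.** Initially $\Phi\ge-1-(\varepsilon/q)\ln n\ge-n$. Since $x_i\le\|x\|_q$,

$$
R(x)\ge\tfrac12\|x\|_q^4-\tfrac\varepsilon2\ln\|x\|_q\ge\tfrac14\|x\|_q^4 .
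$$

Thus $\Phi\le n$ always. As long as $\Phi$ has not decreased, we also have $\|x\|_q^4,\|y\|_q^4\le8n$.

**Effect of one step.** Let $|\tau|\le1/q$ and $S=I+\tau e_ie_i^\top$. The clipped matrix $C_0=\sum_l\pi_la_lb_l^\top$ equals $CK$ for some $K$ of operator norm at most one. Hence $\sigma_l(SC)\ge\sigma_l(SC_0)$ for every $l$, and $\Psi(SC)\ge\Psi(SC_0)$.

The matrices $C$ and $C_0$ have the same $\Psi$ and the same $Y$. Lemma 2, applied at $C_0$, gives

$$
\Psi(SC)\ge\Psi(C)+2\tau(YC_0^\top)_{ii}-\tau^2\|C_0^\top e_i\|_2^2
\ge\Psi(C)+2\tau c_i-\tau^2 .
$$

With $\xi=x_i^q/\|x\|_q^q\in(0,1]$, the term $\frac12\|x\|_q^4$ becomes

$$
f(\tau)=\tfrac12\|x\|_q^4\,\beta(\tau)^{4/q},\qquad
\beta(\tau)=1+\xi\big((1+\tau)^q-1\big).
$$

For $|\tau|\le1/q$, we have $\beta\in[1/4,e]$, $\beta'=O(q)$ and $\beta''=O(q^2)$. So $f''=O(q\|x\|_q^4)=O(qn)$, while $f'(0)=2\|x\|_q^{4-q}x_i^q$. Finally, $\ln(1+\tau)\ge\tau-\tau^2$.

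Altogether, the potential changes by at least

$$
2\tau g_i-K_0qn\tau^2
$$

for an absolute constant $K_0\ge1$. Choose $|\tau|=\mu/(K_0qn)$. Each step then gains at least $\mu^2/(K_0qn)$, so the search stops after at most $2K_0qn^2/\mu^2=O(qp^2n^4)$ steps.

**At termination.** Every row satisfies

$$
c_i\le\|x\|_q^{4-q}x_i^q\le c_i+2\mu .
$$

Since $\sum_ic_i=v$, summing the upper bounds gives $\|x\|_q^4\le v+\varepsilon/2$.

Because $\sigma_l(1-\pi_l)=\pi_l(1-\pi_l)$, row $i$ of $U\Theta^{1/2}$ has squared length $c_i/x_i^2\le\|x\|_q^{4-q}x_i^{q-2}$. The identity $(q-2)p/2=q$ then yields

$$
\|U\Theta^{1/2}\|_{p,2}^2\le\|x\|_q^{4-q}\Big(\sum_ix_i^q\Big)^{2/p}=\|x\|_q^2 .
$$

The argument for $y$ and $V$ is identical. ∎

### A.4 Proof of Lemma 4

Write $\tilde X=D_xXD_y$. Since $\Psi(\tilde L_*)\le k$, Lemma 2 at $C=\tilde B$ gives

$$
2\langle Y,\tilde B-\tilde L_*\rangle\ge\Psi(\tilde B)-k-\|\tilde B-\tilde L_*\|_F^2 .
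$$

We also have the identity

$$
2\langle\tilde B-\tilde A,\tilde B-\tilde L_*\rangle
=\|\tilde B-\tilde A\|_F^2+\|\tilde B-\tilde L_*\|_F^2-\|\tilde A-\tilde L_*\|_F^2 .
$$

Adding the two and dropping a nonnegative term,

$$
2\langle H,B-L_*\rangle\ge\sum_l\pi_l+v-k-\|\tilde A-\tilde L_*\|_F^2 .
$$

By (1) and Lemma 3, the last squared norm is at most $\|x\|_q^2\|y\|_q^2\le v+\varepsilon/2$. The right side is therefore at least $\varepsilon/2$.

For the norm of $H$, the bound $v\le n/4$ implies $\|x\|_q\|y\|_q\le\sqrt n$. Hence

$$
\|H\|_F\le\sqrt n\,\big(\|\tilde B-\tilde A\|_F+\|Y\|_F\big)\le2n .
$$

∎

### A.5 Proof of Proposition 5

Divide $A$ by $\delta$, so that the scale is one. The convex set $\mathcal K=\{B:\|A-B\|_p\le1\}$ then contains $L_*$.

Start from $B=A$ and apply Lemma 3. If $\sum_l\pi_l\le k+\varepsilon$, stop, since (4) now satisfies (2). Otherwise, replace $B$ by the Euclidean projection of $B-\alpha H$ onto $\mathcal K$, where $\alpha=\varepsilon/(16n^2)$, and repeat.

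Projection does not increase the distance to $L_*$. By Lemma 4, each update lowers $\|B-L_*\|_F^2$ by at least

$$
\frac{\alpha\varepsilon}2-4\alpha^2n^2=\frac{\varepsilon^2}{64n^2}.
$$

Initially this quantity is at most $n^2$, so there are at most $64n^4/\varepsilon^2=O(p^2n^4)$ updates. To undo the normalization, multiply $B$ by $\delta$ and each factor by $\sqrt\delta$. ∎

## Appendix B. Control of the rounding error

By homogeneity, take $\delta=1$. Put

$$
w=v+\varepsilon,\qquad \eta=\frac{p^{-1/3}}{1600}.
$$

Call feature $l$ *heavy* if $1-\pi_l\le\eta$, and *light* otherwise. Let $U_1,V_1,\Theta_1$ be the restrictions of $U,V,\Theta$ to the $r$ heavy features, and let $U_0,V_0$ be the restrictions to the light ones. Define

$$
h=\sum_{\text{heavy}}(1-\pi_l),\qquad s=\sum_{\text{light}}\pi_l .
$$

We have $\sum_l\pi_l=r-h+s$ and $v\le h+s$. Thus $r-k\le h-s+\varepsilon$ and $w\le h+s+\varepsilon$, which give

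$$
r-k\le h+\varepsilon,\qquad r-k+w\le2h+2\varepsilon .
\tag{5}
$$

Light features have $1-\pi_l>\eta$, so (2) also gives

$$
\max\{\|U_0\|_{p,2}^2,\|V_0\|_{p,2}^2\}\le\frac{\sqrt w}{\eta}.
\tag{6}
$$

### B.1 Deleting heavy directions

Set

$$
\rho^2=2\,\Gamma(p/2+1)^{2/p},\qquad \kappa=\frac{20^{2/p}}{1-16\sqrt\eta}.
$$

Stirling's formula gives $\rho^2=p/e+O(\ln p)$, and our choice of $\eta$ gives $\kappa=1+O(p^{-1/6})$.

**Lemma 9 (Random deletion).** For every integer $1\le t\le2h$, one can sample $Q\in\mathbb R^{r\times t}$ with orthonormal columns such that, with probability at least $0.85$,

$$
\max\{\|U_1Q\|_{p,2}^2,\|V_1Q\|_{p,2}^2\}\le\kappa\,(\rho+\sqrt t)^2\,\frac{\sqrt w}{h}.
$$

*Proof.* Let $G$ be an $r\times t$ standard Gaussian matrix, and set $Z=\Theta_1^{1/2}G$ and $Q=Z(Z^\top Z)^{-1/2}$. The rank of $\Theta_1$ is at least $h/\eta\ge t$, so $Q$ is almost surely well defined.

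For a fixed unit vector $z$, the variable $\|Zz\|_2^2$ is a weighted sum of independent squared Gaussians. Its weights are at most $\eta$ and sum to $h$. By Laurent and Massart (2000, Lemma 1),

$$
\mathbb P\left(\big|\|Zz\|_2^2-h\big|>2\sqrt{\eta hu}+2\eta u\right)\le2e^{-u}.
$$

Take $u=6t$ and a union bound over a $1/4$-net of the unit sphere with at most $9^t$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. So, with probability at least $1-2\cdot9^te^{-6t}\ge0.95$,

$$
\|Z^\top Z-hI\|_{\mathrm{op}}\le4\sqrt{6\eta ht}+24\eta t\le16\sqrt\eta\,h .
\tag{7}
$$

The last step uses $t\le2h$ and $\sqrt\eta\le1/40$.

Next, let $g$ be a standard Gaussian vector in $\mathbb R^t$. Gaussian concentration gives $\mathbb P(\|g\|_2>\sqrt t+u)\le e^{-u^2/2}$. Integrating this tail shows that $(\mathbb E\|g\|_2^p)^{1/p}\le\sqrt t+\rho$.

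Each row of $U_1Z$ is distributed as $g$ times the length of the corresponding row of $U_1\Theta_1^{1/2}$. Therefore, by (2),

$$
\mathbb E\|U_1Z\|_{p,2}^p\le(\rho+\sqrt t)^p\,w^{p/4}.
$$

By Markov's inequality, $\|U_1Z\|_{p,2}^2\le20^{2/p}(\rho+\sqrt t)^2\sqrt w$ with probability at least $0.95$. The same holds for $V_1$. To conclude, combine these two events with (7) and the inequality $\|U_1Q\|_{p,2}\le\|U_1Z\|_{p,2}/\sigma_{\min}(Z)$. ∎

### B.2 Proof of Proposition 6

In each case below we choose an integer $t\ge0$ and draw $Q$ from Lemma 9, with $Q$ empty when $t=0$. We then split

$$
B=L_1+(U_1Q)(V_1Q)^\top+U_0V_0^\top,\qquad
L_1=U_1(I-QQ^\top)V_1^\top .
\tag{8}
$$

The matrix $L_1$ has rank at most $r-t$. When $t\ge1$, we work on the event of Lemma 9.

**Case 1: $w\le4p$ and $r\le k$.** Take $t=0$ and $L=L_1$. By (1) and (6),

$$
\|B-L\|_p\le\frac{\sqrt w}\eta=O(p^{5/6}).
$$

**Case 2: $w\le4p$ and $r>k$.** Take $t=r-k$ and $L=L_1$. The first inequality in (5) gives $h\ge1-\varepsilon\ge3/4$ and $t\le2h$. The second gives

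$$
w\le2h-1+2\varepsilon\le\min\{2h,\ h^2+2\varepsilon\}.
$$

It follows that

$$
\frac{\sqrt w}h\le1+2\varepsilon,\qquad \frac{\sqrt{tw}}h\le2,\qquad \frac th\le2 .
$$

Using (1), (6) and Lemma 9 in (8), we obtain

$$
\begin{aligned}
\|B-L\|_p
&\le\kappa(\rho+\sqrt t)^2\frac{\sqrt w}h+\frac{\sqrt w}\eta\\
&\le\kappa\big((1+2\varepsilon)\rho^2+4\rho+2\sqrt w\big)+\frac{\sqrt w}\eta\\
&\le\frac pe+O(p^{5/6}).
\end{aligned}
$$

**Case 3: $w>4p$.** Take $t=\lfloor2h\rfloor$ if $h\ge w/4$, and $t=0$ otherwise. By (5), the spare rank $m=k-(r-t)$ satisfies

$$
m\ge w-2h-2\varepsilon+t .
$$

This is at least $w-3/2$ in the first situation and at least $(w-1)/2$ in the second. Since $w>8$, in both we have $m\ge w/4>p$.

Let $U'=[U_1Q,\ U_0]$ and $V'=[V_1Q,\ V_0]$, so that $B=L_1+U'V'^\top$. If $t\ge1$, then $h>p$, and Lemma 9 gives $\|U_1Q\|_{p,2}^2=O(\sqrt w)$, and likewise for $V_1Q$. Together with (6), in both situations,

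$$
\|U'\|_{p,2}\|V'\|_{p,2}=O(\sqrt w/\eta).
$$

Draw an independent standard Gaussian matrix $G'$ with $m$ columns, and return

$$
L=L_1+\frac1m(U'G')(V'G')^\top .
$$

Its rank is at most $(r-t)+m=k$.

Let $u_i'$ and $v_j'$ be the rows of $U'$ and $V'$. Given $Q$, the entry $(L-B)_{ij}$ is the average of $m$ independent copies of

$$
\langle u_i',g\rangle\langle v_j',g\rangle-\langle u_i',v_j'\rangle,
$$

with $g$ standard Gaussian. This variable is centered and subexponential, with norm $O(\|u_i'\|_2\|v_j'\|_2)$. Integrating Bernstein's inequality (Vershynin, 2018, Section 2.8) gives

$$
\big(\mathbb E|(L-B)_{ij}|^p\big)^{1/p}\le O\Big(\sqrt{\tfrac pm}+\tfrac pm\Big)\|u_i'\|_2\|v_j'\|_2 .
$$

Now sum the $p$-th powers, use $m>p$, and apply Markov's inequality. With conditional probability at least $0.95$,

$$
\|B-L\|_p
=O\Big(\sqrt{\tfrac pm}\Big)\|U'\|_{p,2}\|V'\|_{p,2}
=O\Big(\frac{\sqrt p}{\eta}\Big)=O(p^{5/6}).
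$$

In all three cases, the success probability is at least $3/4$. ∎

### B.3 Proofs of Theorem 1 and Corollary 7

Let $F$ be the Frobenius error of the rank-$k$ truncated SVD of $A$. If $F=0$, return $A$. Otherwise $F/n\le\mathrm{opt}\le F$. So among the $O(p\ln n)$ values $\delta=F(1+\varepsilon)^{-j}$ in $[F/n,F]$, one satisfies $\mathrm{opt}\le\delta\le(1+\varepsilon)\mathrm{opt}$.

For each value, run Proposition 5, abandoning the run if it exceeds the iteration bound of Appendix A.5. Round each result with Proposition 6, and return the candidate with the smallest error. For the value just identified, with probability at least $3/4$,

$$
\|A-L\|_p\le\Big(1+\frac pe+O(p^{5/6})\Big)(1+\varepsilon)\,\mathrm{opt}
=\Big(\frac pe+O(p^{5/6})\Big)\mathrm{opt}.
$$

This proves Theorem 1.

For the corollary, take $p=\max\{3,\ln(nd)\}$. Every $n\times d$ matrix satisfies $\|E\|_\infty\le\|E\|_p\le e\|E\|_\infty$. The output of Theorem 1 therefore has ratio $p+O(p^{5/6})$ in the maximum norm. ∎

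### B.4 Rounding with a few spare features

Take $\eta=1/1600$ instead. Lemma 9 still holds, now with $\kappa=O(1)$.

If $w>4p$, Case 3 gives error $O(\sqrt p)$ at rank $k$. If $w\le4p$, return $U_1V_1^\top$. Its error is $O(\sqrt p)$ by (6). Since $v\ge(1-\eta)h$, inequality (5) bounds its rank by $k+h+\varepsilon\le k+8p+1$. The argument of Appendix B.3 then gives the ratio $O(\sqrt p)$.

## Appendix C. Proof of the lower bound

### C.1 Proof of Lemma 8

Let $\nu_p(U)=\min_{\|z\|_2=1}\|Uz\|_p$. If $z$ attains this minimum, then $U(I-zz^\top)U^\top$ has rank at most $k$ and error $\|(Uz)(Uz)^\top\|_p=\nu_p(U)^2$.

For the converse, we may assume $\nu_p(U)>0$. First suppose that $p<\infty$. Let $L$ have rank at most $k$, and apply $\psi(u)=\operatorname{sign}(u)|u|^{p-1}$ to vectors coordinatewise.

The map $z\mapsto L\psi(Uz)$ is continuous and odd. It sends the unit sphere of $\mathbb R^{k+1}$ into a linear space of dimension at most $k$. By the Borsuk–Ulam theorem, it vanishes at some unit vector $z$. With $f=\psi(Uz)$ and $p'=p/(p-1)$, we have

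$$
Lf=0,\qquad
\|f\|_{p'}=\|Uz\|_p^{p-1},\qquad
\|U^\top f\|_2\ge\langle Uz,f\rangle=\|Uz\|_p^p .
$$

Hölder's inequality, applied to each row, gives

$$
\|UU^\top-L\|_p\,\|f\|_{p'}\ge\|UU^\top f\|_p\ge\nu_p(U)\|U^\top f\|_2\ge\nu_p(U)\|Uz\|_p^p .
$$

Hence $\|UU^\top-L\|_p\ge\nu_p(U)\|Uz\|_p\ge\nu_p(U)^2$.

For $p=\infty$, use $\nu_p(U)\ge\nu_\infty(U)$ in this inequality and let $p$ tend to infinity. ∎

### C.2 Proof of Theorem 2

The quantity $\nu_p(U)$ is the least $\ell_p$ norm of the Euclidean distances from the rows of $U$ to a hyperplane through the origin. Guruswami et al. (2016) proved that, for every fixed $2<p<\infty$, approximating it within any constant smaller than $\gamma_p$ is NP-hard.

By Lemma 8, a $c$-approximation of $\mathrm{opt}_p(UU^\top,k)$ yields a $\sqrt c$-approximation of $\nu_p(U)$. So every constant $c<\gamma_p^2$ is NP-hard. Stirling's formula, applied to $\gamma_p^p=2^{p/2}\Gamma(\frac{p+1}2)/\Gamma(\frac12)$, gives $\gamma_p^2=p/e+O(1)$.

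For $p=\infty$, let the rows of $U$ be the pairwise differences of a finite set of points. Then $\nu_\infty(U)$ is the Euclidean width of that set, which is NP-hard to approximate within any constant (Brieden, 2002; see also Varadarajan et al., 2007). Lemma 8 transfers this hardness to $\mathrm{opt}_\infty$. ∎
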